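# MINIMAX AND ADAPTIVE ESTIMATION OF A DENSITY FUNCTION ON AN ARBITRARY DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, in $L^p$ loss with $1\le p<\infty$, of a density on a known bounded Borel set $\Omega\subset\mathbb R^d$ of unit volume. The density is the restriction of a $\beta$-Hölder function on $\mathbb R^d$, and nothing is assumed about the boundary of $\Omega$. For every $\beta>0$ and $n$ large enough, we determine the minimax risk up to constants independent of $\Omega$: it is the $L^p$ norm of the pointwise minimax risks. We deduce that the classical rate $n^{-\beta/(2\beta+d)}$ holds on every such domain if and only if $p\le 2+d/\beta$. A Lepski-type procedure adapts to $\beta$ in a given compact interval, at no cost if $p<2+d/\beta$, and otherwise at the cost of replacing $n$ by $n/\log n$. For every $p>2+d/\beta$, there is a domain on which this cost is unavoidable.

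**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

**Keywords and phrases.** Boundary effect, minimax rates, adaptive estimation, Hölder spaces, irregular domains.

## 1. Introduction

This paper is about the effect of the boundary on the integrated risk of density estimators. On $[0,1]$, Chen [10] removed the boundary bias by means of beta kernels, whose shape changes with the point of estimation. Bertin and Klutchnikoff [3] showed that these estimators are minimax in $L^p$ when $\beta\le2$ and $p<4$, but not when $p\ge4$. In [4] they made them adaptive for $p\in\{1,2\}$. Related results hold for Dirichlet kernels on the simplex [2]. On the cube, the restrictions on $\beta$ and $p$ disappear if other kernels are used [1].

On these regular sets, the boundary effect is therefore a defect of particular estimators. On irregular sets it can be intrinsic. Bertin, Klutchnikoff and Ouimet [6] proved that the pointwise rate deteriorates at the tip of a cusp, and a minimax theory for estimation at a given point of a complex domain was recently developed in [5]. To our knowledge, the minimax $L^p$ risk on a general domain was not known.

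The analogous problem in regression is that of an irregular design. There, the classical upper bound in $L^2$ of the design distribution holds for all bounded designs [15]. Design-dependent rates have been obtained at a point [14], and for univariate Lipschitz functions under doubling conditions [18].

We solve the problem for all bounded Borel sets, all $\beta>0$ and all finite $p$, for densities which are restrictions of Hölder functions. The minimax risk is of the order of $\|\rho_{n,\beta}\|_p$, where $\rho_{n,\beta}(x)$ is the modulus of continuity of evaluation at $x$. From this we obtain the critical exponent $2+d/\beta$. Up to this exponent, no boundary can change the rate. Above it, a single cusp can slow the rate by a power of $n$ and can rule out adaptation without loss.

The upper bound uses the classical kernels of optimal recovery (Donoho and Liu [12], Donoho [11]). The difficulty is the lower bound, which needs one prior that is least favourable at all points simultaneously. When $\beta>1$, the worst perturbation at $x$ need not be a bump around $x$, and the worst perturbations at different points may overlap on many scales. Proposition 3.5, our main contribution, shows that they can always be replaced by a family with bounded overlap. Its proof borrows two ideas from work on Whitney's extension problem by Fefferman [13] and by Carruth, Frei-Pearson, Israel and Klartag [9]. One attaches a convex set of jets to each point, and one uses the fact that this set, once rescaled, changes shape at boundedly many scales.

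Section 2 describes the model. Section 3 presents the estimators and states the results. The main proofs are in Section 4, and auxiliary lemmas are in Section 5.

## 2. Statistical model

### 2.1. Density estimation

We write $|x|$ for the maximum norm of $x\in\mathbb R^d$, $|A|$ for the Lebesgue measure of a set $A$, and $\lambda_A$ for Lebesgue measure restricted to $A$. A *domain* is a bounded Borel set $\Omega\subset\mathbb R^d$ with $|\Omega|=1$. The last condition is a choice of unit.

The domain is known, and we observe i.i.d. variables $X_1,\dots,X_n$ with density $f$ on $\Omega$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $1\le p<\infty$ throughout.

### 2.2. Assumption on the density

For $\beta>0$, let $m$ be the largest integer strictly smaller than $\beta$. For $g\in C^m(\mathbb R^d)$, set
$$\|g\|_{C^\beta}=\max\Big\{\max_{|\alpha|\le m}\sup_x|\partial^\alpha g(x)|,\ \max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{\beta-m}}\Big\}.$$
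The unit ball $\mathcal H_\beta$ of this norm is compact for locally uniform convergence of the derivatives of order at most $m$. Also,
$$\|g\|_{C^\gamma}\le 2d\,\|g\|_{C^\beta}\qquad(\gamma\le\beta).\tag{2.1}$$

Fix a known $L>1$. The class $\Sigma(\beta)$ consists of the densities on $\Omega$ which are restrictions of functions in $L\mathcal H_\beta$. On $[0,1]$, this is the class of [4] up to a change of radius.

### 2.3. Minimax estimation

The maximal risk of an estimator $\tilde f$ and the minimax risk are
$$R_{n,p}(\tilde f,\beta)=\sup_{f\in\Sigma(\beta)}\big(\mathbb E_f\|\tilde f-f\|_p^p\big)^{1/p},\qquad R^*_{n,p}(\beta)=\inf_{\tilde f}R_{n,p}(\tilde f,\beta).$$
Put $p_\beta=2+d/\beta$. The classical rate is $\varphi_n(\beta)=n^{-\beta/(2\beta+d)}=n^{-1/p_\beta}$.

For a finite Borel measure $\mu$ on $\mathbb R^d$ and a real $\nu\ge1$, define
$$r_\beta(x;\mu)=\sup\Big\{g(x):g\in\mathcal H_\beta,\ \int g^2\,d\mu\le1\Big\},\qquad \rho_{\nu,\beta}(x)=r_\beta(x;\nu\lambda_\Omega).$$
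These functions are continuous in $x$, with values in $(0,1]$. By testing a constant, testing a bump of width $\nu^{-1/(2\beta+d)}$, and dividing $g$ by $\sqrt s$, we get respectively
$$\rho_{\nu,\beta}\ge\nu^{-1/2},\qquad \rho_{\nu,\beta}\ge c(\beta,d)\,\varphi_\nu(\beta),\qquad \rho_{\nu,\beta}\le\sqrt s\,\rho_{s\nu,\beta}\quad(s\ge1).\tag{2.2}$$

### 2.4. Adaptive estimation

In the adaptive problem, we only know that $\beta\in[\beta_0,\beta_1]$, where $0<\beta_0<\beta_1$ are given. We look for a single estimator whose risk is as close as possible to $R^*_{n,p}(\beta)$ for each such $\beta$.

## 3. Procedure of estimation and main results

### 3.1. Construction of the kernels

Given $\mu$, write $r=r_\beta(\cdot\,;\mu)$ and let $u_x$ maximize over $\mathcal H_\beta$ the concave functional
$$g\mapsto g(x)-\frac{r(x)}2\int g^2\,d\mu .\tag{3.1}$$
For a Borel set $A\subset\Omega$ and $1\le\nu\le n$, take $\mu=\nu\lambda_A$ and define
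$$K_x=\nu\,r(x)\,u_x\mathbf 1_A,\qquad \tilde f_{\beta,A,\nu}(x)=\frac1n\sum_{i=1}^nK_x(X_i).$$
When $\beta$ is known we use $\tilde f_{\beta,\Omega,n}$, which does not depend on $p$.

### 3.2. Construction of a grid

Let $n\ge3$, $\ell=\log n$ and $\bar p=\max(p,2)$. To each $\gamma\in[\beta_0,\beta_1]$ we attach two estimators, each with a deterministic radius. The constant $C^*$ below is fixed by Proposition 3.6. The first pair is
$$f'_\gamma=\tilde f_{\gamma,\Omega,n/\ell},\qquad \Psi'_\gamma=C^*\|\rho_{n/\ell,\gamma}\|_p .$$

For the second, partition $\mathbb R^d$ into cubes $Q$ of side $H=n^{-1/(4\gamma+2d)}$. For $x\in\Omega\cap Q$ put $\bar\rho(x)=r_\gamma(x;n\lambda_{\Omega\cap Q})$, and let $G=\{x\in\Omega:\bar\rho(x)\le H^\gamma\}$. The estimator $f''_\gamma$ equals $\tilde f_{\gamma,\Omega\cap Q,n}$ on each $G\cap Q$, and $f'_\gamma$ on $\Omega\setminus G$. Its radius is
$$\Psi''_\gamma=C^*\Big(\|\bar\rho\mathbf 1_G\|_{\bar p}+\ell\max_Q\|\bar\rho\mathbf 1_{G\cap Q}\|_{\bar p}+\|\rho_{n/\ell,\gamma}\mathbf 1_{\Omega\setminus G}\|_p\Big).$$

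Let $\gamma_k=\beta_0+k(\beta_1-\beta_0)/\lceil\ell\rceil$ for $0\le k\le\lceil\ell\rceil$. Among the estimators $f'_{\gamma_l}$ and $f''_{\gamma_l}$ with $l\le k$, let $\hat f_k$ be one with the smallest radius, and let $\Psi_k$ be that radius.

### 3.3. Data-driven choice of the estimator

We use Lepski's method [17] in the form proposed in [4]. An index $k$ is *admissible* if
$$\|\hat f_l-\hat f_{l'}\|_p\le2\Psi_l\qquad\text{for all }l\le l'\le k .$$
Let $\hat k$ be the largest admissible index. The estimator $\hat f$ is $\hat f_{\hat k}$ truncated to $[0,L]$.

### 3.4. Statement of the results

**Theorem 3.1.** *There exist $c,C,n_0>0$, depending only on $\beta,d,L,p$, such that for every domain $\Omega$ and every $n\ge n_0$,*
$$c\,\|\rho_{n,\beta}\|_p\le R^*_{n,p}(\beta)\le R_{n,p}(\tilde f_{\beta,\Omega,n},\beta)\le C\,\|\rho_{n,\beta}\|_p .$$

The proof also shows that $\rho_{n,\beta}(x)$ is the order of the minimax risk at each $x\in\Omega$.

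**Theorem 3.2.** *For every domain $\Omega$ and every $n\ge n_0$,*
$$c\,\varphi_n(\beta)\le R^*_{n,p}(\beta)\le C\,n^{-1/\max(p,p_\beta)},$$
*where $c,C>0$ depend only on $\beta,d,L,p$ and the diameter of $\Omega$. In particular, $R^*_{n,p}(\beta)\asymp\varphi_n(\beta)$ on every domain if $p\le2+d/\beta$.*

**Theorem 3.3.** *For every domain $\Omega$, every $\beta\in[\beta_0,\beta_1]$ and every $n\ge3$,*
$$R_{n,p}(\hat f,\beta)\le C\,\|\rho_{n/\log n,\beta}\|_p,$$
*where $C$ depends only on $\beta_0,\beta_1,d,L,p$. If $p<2+d/\beta$, then also $R_{n,p}(\hat f,\beta)\le C'\varphi_n(\beta)$, where $C'$ depends in addition on $\beta$ and the diameter of $\Omega$.*

By (2.2), adaptation never costs more than a factor of order $\sqrt{\log n}$. For $p\le2$ it is free on every domain.

The following domains show that the exponent $2+d/\beta$ is sharp. For $\kappa>d$, let
$$\Omega_\kappa=\begin{cases}\{x:\ 0<x_1<2,\ \ |x_i|<b\min(x_1,1)^{\frac{\kappa-1}{d-1}}\text{ for }i\ge2\}&\text{if }d\ge2,\\[2pt] \bigcup_{k\ge0}\,(2^{-k},\,2^{-k}+b\,2^{-k\kappa})&\text{if }d=1,\end{cases}$$
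where $b\in(0,1)$ is chosen so that $|\Omega_\kappa|=1$. Put $\theta(\beta)=(\beta+\kappa/p)/(2\beta+\kappa)$.

**Theorem 3.4.** *Let $\Omega=\Omega_\kappa$.*

*(i) As $n\to\infty$, $R^*_{n,p}(\beta)\asymp\|\rho_{n,\beta}\|_p\asymp\varphi_n(\beta)+n^{-\theta(\beta)}$. The second term is of larger order exactly when $p>p_\beta\,\kappa/(\kappa-d)$.*

*(ii) Let $p>p_\beta\,\kappa/(\kappa-d)$. Suppose that the $L^p$ risk of estimators $\tilde f_n$ at the uniform density is $O(n^{-t})$ for some $t>\theta(\beta)$. Then there is $c>0$ such that, for $n$ large enough,*
$$R_{n,p}(\tilde f_n,\beta)\ge c\,(\log n/n)^{\theta(\beta)}.$$

If $p>p_\beta$, the condition on $p$ holds for all large $\kappa$. Moreover $\theta(\beta)\to1/p$ as $\kappa\to\infty$, so the exponent in Theorem 3.2 cannot be improved. For $p>2$ the function $\theta$ is strictly increasing. Hence (ii) applies to every estimator which is minimax, even up to logarithms, on a class $\Sigma(\beta')$ with $\beta'>\beta$. The first bound of Theorem 3.3 is therefore sharp as well.

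These theorems rest on two propositions. The first is deterministic.

**Proposition 3.5.** *There is $M\ge1$, depending only on $\beta$ and $d$, with the following property. For every finite Borel measure $\mu$ and every nonempty bounded set $F\subset\mathbb R^d$, there are functions $g_1,\dots,g_N\in\mathcal H_\beta$ and closed cubes $\Delta_1,\dots,\Delta_N$ of side at most $3$, each meeting $F$, such that:*

*(a) $g_i$ is supported in $\Delta_i$ and $\int g_i^2\,d\mu\le1$;*

*(b) each point of $\mathbb R^d$ belongs to $\Delta_i$ for at most $M$ indexes $i$;*

*(c) $r_\beta(x;\mu)\le M\max_i|g_i(x)|$ for every $x\in F$.*

The second plays the role of Proposition 3.2 in [4].

**Proposition 3.6.** *There is $C^*$, depending only on $d,L,p$, such that for all $\beta_0\le\gamma\le\beta\le\beta_1$ and all $f\in\Sigma(\beta)$,*
$$\mathbb P_f\big(\|f'_\gamma-f\|_p>\Psi'_\gamma\big)+\mathbb P_f\big(\|f''_\gamma-f\|_p>\Psi''_\gamma\big)\le3n^{-p}.$$

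### 3.5. Comments

*Local volume.* Let $h(x)$ be the largest $h\le1$ such that $nh^{2\beta}|\Omega\cap B(x,h)|\le1$. A bump gives $\rho_{n,\beta}(x)\ge c\,h(x)^\beta$. For $\beta\le1$, averaging over $\Omega\cap B(x,h(x))$ gives the converse $\rho_{n,\beta}(x)\le2h(x)^\beta$.

For $\beta>1$, volume is not enough. Take $d=\beta=2$. Suppose that, in a fixed neighbourhood of the origin, $\Omega$ consists of the strip $|y_2|<n^{-1/3}$ and a disc of area $1/n$ centred at $x=(0,n^{-2/15})$. Then $h(x)^2\asymp n^{-4/15}$, whereas a cutoff of the function $y_2$ shows that $\rho_{n,2}(x)\ge c\,n^{-2/15}$.

*Regression.* Suppose that $Y_i=f(x_i)+\varepsilon_i$, with $f\in\mathcal H_\beta$, arbitrary design points and independent standard normal errors. Put $\mu=\sum_i\delta_{x_i}$ and $r=r_\beta(\cdot\,;\mu)$. By Lemma 5.1, the estimator $r(x)\sum_iu_x(x_i)Y_i$ has bias and standard deviation at most $r(x)$. The lower bound of Section 4.1 applies to the functions $(2M)^{-1}\sum_i\pm g_i$. So the minimax risk in $L^p(\pi)$ is of order $\|r\|_{L^p(\pi)}$, uniformly over all designs and all probability measures $\pi$ with bounded support.

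*Limits of the results.* We do not decide whether adaptation is always free at the endpoint $p=p_\beta$, nor on exactly which domains it is free for $p>p_\beta$. The case $p=\infty$ is not treated. The kernels are defined by convex programs, and we make no claim about computing time.

## 4. Proof of main results

The letters $c$ and $C$ denote positive constants which can change between occurrences. They depend only on the parameters allowed in the statement being proved.

### 4.1. Proof of Theorem 3.1

**Upper bound.** Apply Lemma 5.2 with $A=\Omega$, $\nu=n$ and $s=p$, and integrate over $x$.

**Lower bound.** Apply Proposition 3.5 with $\mu=n\lambda_\Omega$ and $F=\Omega$. Let $\bar g_i=\int_\Omega g_i$, so that $|\bar g_i|\le n^{-1/2}$. For $\omega\in\{-1,1\}^N$, put
$$f_\omega=1+a\sum_i\omega_i(g_i-\bar g_i),\qquad a=\frac{\min(L-1,1/2)}{3M}.$$

By (b), at most $2M$ of the functions $g_i$ contribute to the derivatives at any given pair of points. Hence $\|\sum_i\omega_ig_i\|_{C^\beta}\le2M$. Moreover $|\sum_i\omega_ig_i|\le M$, and so $|\sum_i\omega_i\bar g_i|\le M$. It follows that $f_\omega\in\Sigma(\beta)$ and $f_\omega\ge2/3$.

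Let $\omega^i$ be $\omega$ with its $i$th sign changed. The Kullback divergence between the laws of the sample under $f_{\omega^i}$ and $f_\omega$ is at most
$$n\int_\Omega\frac{(f_{\omega^i}-f_\omega)^2}{f_\omega}\le6a^2n\int_\Omega g_i^2\le\frac16 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix $x\in\Omega$ and choose $i$ with $|g_i(x)|\ge\rho_{n,\beta}(x)/M$. By (2.2), we have $n^{-1/2}\le\rho_{n,\beta}(x)/(2M)$ for $n\ge n_0(\beta,d)$. Then $|f_\omega(x)-f_{\omega^i}(x)|\ge a\rho_{n,\beta}(x)/M$. Consequently, every estimator $\tilde f$ satisfies
$$\mathbb E_{f_\omega}|\tilde f(x)-f_\omega(x)|+\mathbb E_{f_{\omega^i}}|\tilde f(x)-f_{\omega^i}(x)|\ge\frac a{2M}\rho_{n,\beta}(x).$$
Averaging over $\omega$ and using Jensen's inequality, we get
$$2^{-N}\sum_\omega\mathbb E_{f_\omega}|\tilde f(x)-f_\omega(x)|^p\ge\Big(\frac a{4M}\Big)^p\rho_{n,\beta}(x)^p .$$
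The family $(f_\omega)$ does not depend on $x$, so we can integrate over $\Omega$. ∎

### 4.2. Proof of Theorem 3.2

The lower bound follows from Theorem 3.1 and (2.2).

For the upper bound, take the same functions $g_i$. The derivatives of $g_i$ of order at most $m$ vanish on the boundary of $\Delta_i$, so Taylor's formula gives $|g_i|^{d/\beta}\le C|\Delta_i|$. Using (c), (a) and (b) in turn,
$$\int_\Omega\rho_{n,\beta}^{\,p_\beta}\le C\sum_i\int_\Omega|g_i|^{2+d/\beta}\le\frac Cn\sum_i|\Delta_i|\le\frac{CM(6+\operatorname{diam}\Omega)^d}{n}.$$
For $p\le p_\beta$, use $\|\rho_{n,\beta}\|_p\le\|\rho_{n,\beta}\|_{p_\beta}$. For $p>p_\beta$, use $\rho_{n,\beta}\le1$. Theorem 3.1 concludes the proof. ∎

### 4.3. Proof of Theorem 3.3

Let $f\in\Sigma(\beta)$, let $k$ be the largest index with $\gamma_k\le\beta$, and write $\gamma=\gamma_k$. By Proposition 3.6, outside an event of probability at most $C\ell n^{-p}$, we have $\|\hat f_l-f\|_p\le\Psi_l$ for all $l\le k$. Since $(\Psi_l)$ is nonincreasing, $k$ is then admissible. Thus $\hat k\ge k$ and $\|\hat f-f\|_p\le3\Psi_k$. The loss never exceeds $L$, so
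$$R_{n,p}(\hat f,\beta)\le3\min(\Psi'_\gamma,\Psi''_\gamma)+Cn^{-1/2}.$$

**Study of $\Psi'_\gamma$.** Lemma 5.4 gives $\Psi'_\gamma\le C\|\rho_{n/\ell,\beta}\|_p$. With (2.2), this proves the first assertion.

**Study of $\Psi''_\gamma$.** Assume $p<p_\beta$. Then $\bar p<p_\beta\le p_\gamma$. Write $\varphi=\varphi_n(\gamma)$, and note that $\varphi\le C\varphi_n(\beta)$. We use an elementary fact: if $|\{x\in B:|v(x)|>t\}|\le(a/t)^s$ for all $t>0$, then
$$\|v\mathbf 1_B\|_q\le\Big(\frac s{s-q}\Big)^{1/q}a\,|B|^{1/q-1/s}\qquad(q<s).\tag{4.1}$$

Lemma 5.3, applied to $A=\Omega\cap Q$, gives
$$|\{x\in\Omega\cap Q:\bar\rho(x)>t\}|\le CH^d(\varphi/t)^{p_\gamma}\qquad(0<t\le H^\gamma).\tag{4.2}$$
With $G\cap Q$ in place of $\Omega\cap Q$, this holds for all $t>0$. By (4.1), $\|\bar\rho\mathbf 1_{G\cap Q}\|_{\bar p}\le CH^{d/\bar p}\varphi$. At most $CH^{-d}$ cubes meet $\Omega$, and $\ell H^{d/\bar p}\le C$. So the first two terms of $\Psi''_\gamma$ are at most $C\varphi$.

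Summing (4.2) over the cubes at $t=H^\gamma$ gives $|\Omega\setminus G|\le Cn^{-1/2}$. Lemma 5.3 with $A=\Omega$ gives $|\{x\in\Omega:\rho_{n/\ell,\gamma}(x)>t\}|\le C\ell(\varphi/t)^{p_\gamma}$. By (4.1), the third term is at most
$$C\varphi\,\ell^{1/2}\,n^{-(1/p-1/p_\beta)/2}\le C\varphi .$$
Hence $\Psi''_\gamma\le C\varphi_n(\beta)$. ∎

### 4.4. Proof of Theorem 3.4

In all dimensions, $|\Omega_\kappa\cap[-h,h]^d|\asymp h^\kappa$ for $h\le1$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. For a small fixed $c_0$, the bump $v_h=c_0h^\beta\chi(\cdot/h)$ belongs to $\mathcal H_\beta$ and satisfies $\int_\Omega v_h^2\le h^{2\beta+\kappa}$.

**Proof of (i).** Let $h_n=n^{-1/(2\beta+\kappa)}$, $\rho=\rho_{n,\beta}$ and $\varphi=\varphi_n(\beta)$. Then $h_n^{\beta+\kappa/p}=n^{-\theta(\beta)}$ and $\varphi\le h_n^\beta$. The bump $v_{h_n}$ and (2.2) give the lower bound on $\|\rho\|_p$.

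For the upper bound we use two consequences of Taylor's formula. First, if $\Pi$ is a closed box contained in $\Omega$ up to a null set, then
$$\sup_\Pi\rho\le C\big((\operatorname{diam}\Pi)^\beta+(n|\Pi|)^{-1/2}\big).\tag{4.3}$$
Indeed, by affine invariance, $\sup_\Pi|P|\le C|\Pi|^{-1/2}\|P\|_{L^2(\Pi)}$ for polynomials $P$ of degree at most $m$. Second, suppose that $\rho\le Ch_n^\beta$ at $m+1$ points, mutually at distance at least $h_n$, of a segment of length at most $Ch_n$. Then Lagrange interpolation gives $\rho\le Ch_n^\beta$ on the whole segment.

*Case $d\ge2$.* Let $x\in\Omega$ and $z=\min(x_1,1)$. For each $h\le1$, the point $x$ lies in a box as in (4.3), of diameter $h$ and volume at least $c\min(h^d,hz^{\kappa-1})$. If $z\ge h_n$, the choice $h=\max\{n^{-1/(2\beta+d)},(nz^{\kappa-1})^{-1/(2\beta+1)}\}$ gives
$$\rho(x)\le C\varphi+C(nz^{\kappa-1})^{-\beta/(2\beta+1)}\le Ch_n^\beta .$$
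If $z<h_n$, interpolation from the points $x+ih_ne_1$, $1\le i\le m+1$, gives $\rho(x)\le Ch_n^\beta$. Therefore
$$\|\rho\|_p^p\le C\varphi^p+Ch_n^{p\beta+\kappa}+C\int_{h_n}^1z^{\kappa-1}(nz^{\kappa-1})^{-p\beta/(2\beta+1)}\,dz .$$
If the total exponent of $z$ is less than $-1$, the integral is $O(h_n^{p\beta+\kappa})$. Otherwise it is $O(n^{-p\beta/(2\beta+1)}\log n)=O(\varphi^p)$.

*Case $d=1$.* On the $k$th interval, (4.3) gives $\rho\le C\varphi+C(n2^{-k\kappa})^{-1/2}$. This is at most $Ch_n^\beta$ if $2^{-k}\ge h_n$. Interpolation from the $m+1$ smallest such points $2^{-k}$ gives $\rho\le Ch_n^\beta$ on $[0,2h_n]$. Therefore
$$\|\rho\|_p^p\le C\varphi^p+Ch_n^{p\beta+\kappa}+C\sum_{k\ge0:\,2^{-k}\ge h_n}2^{-k\kappa}(n2^{-k\kappa})^{-p/2}.$$
The sum is $O(h_n^{p\beta+\kappa})$ if $p>2$, and $O(n^{-p/2}\log n)=O(\varphi^p)$ otherwise.

Theorem 3.1 and a comparison of the two exponents now give (i).

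**Proof of (ii).** We follow the two-point argument of Lepski [16] and of Brown and Low [8]. Let $h=(\ell/n)^{1/(2\beta+\kappa)}$, $f_0=1$ and $f_1=1+a(v_h-\int_\Omega v_h)$. For a small fixed $a>0$, we have $f_1\in\Sigma(\beta)$ and
$$\delta_n:=\|f_1-f_0\|_p\asymp(\ell/n)^{\theta(\beta)}.$$
The likelihood ratio $Z$ of the sample satisfies $\mathbb E_{f_0}Z^2\le(1+a^2\ell/n)^n\le n^{a^2}$.

Let $\mathcal E=\{\|\tilde f_n-f_0\|_p\ge\delta_n/2\}$. By Markov's inequality, $\mathbb P_{f_0}(\mathcal E)\le Cn^{-p(t-\theta(\beta))}$. If $a^2<p(t-\theta(\beta))$, the Cauchy–Schwarz inequality gives $\mathbb P_{f_1}(\mathcal E)\to0$. Outside $\mathcal E$ we have $\|\tilde f_n-f_1\|_p\ge\delta_n/2$. ∎

### 4.5. Proof of Proposition 3.5

Here all constants depend only on $\beta$ and $d$. Let $\mathcal G=\{g\in\mathcal H_\beta:\int g^2d\mu\le1\}$, let $\eta=\beta-m\in(0,1]$, and let $D$ be the number of multi-indexes $\alpha$ with $|\alpha|\le m$.

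**Step 1: jets and widths.** Write $J_xg=(\partial^\alpha g(x))_{|\alpha|\le m}\in\mathbb R^D$ and $S_x=\{J_xg:g\in\mathcal G\}$. The set $S_x$ is compact, convex and symmetric. It contains a neighbourhood of $0$ which depends on $\mu(\mathbb R^d)$ but not on $x$, as one sees by multiplying small polynomials by a cutoff centred at $x$.

For each integer $j\ge0$, define a Euclidean norm on $\mathbb R^D$ by
$$|v|_j^2=\sum_\alpha2^{2j(\beta-|\alpha|)}v_\alpha^2 ,$$
and let $B_j$ be its unit ball. For $1\le k\le D$, consider the Kolmogorov width
$$w_k(x,j)=\inf_{\dim V<k}\ \sup_{v\in S_x}\ \inf_{v'\in V}|v-v'|_j ,$$
where $V$ runs over linear subspaces. We have $w_1\ge\dots\ge w_D>0$ and $w_1(x,0)\le\sqrt D$. Moreover,
$$2^\eta|v|_j\le|v|_{j+1}\le2^\beta|v|_j,\qquad 2^\eta w_k(x,j)\le w_k(x,j+1)\le2^\beta w_k(x,j).\tag{4.4}$$

Let $|x-y|\le2^{1-j}$. By Taylor's formula, there is a linear map $T=T_{x,y}$ such that $|Tv|_j\le C_0|v|_j$ for all $v$, and $|J_yg-TJ_xg|_j\le C_0$ for all $g\in\mathcal H_\beta$. Hence $S_y\subset TS_x+C_0B_j$, and
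$$w_k(y,j)\le C_0\big(w_k(x,j)+1\big).\tag{4.5}$$
The same holds with $x$ and $y$ exchanged.

**Step 2: critical cubes.** Put $A=2C_0+\sqrt D$ and $A'=2^\beta A$. Let $j_k(x)$ be the smallest $j$ with $w_k(x,j)\ge A$. Then
$$1\le j_1(x)\le\dots\le j_D(x),\qquad A\le w_k(x,j_k(x))\le A'.\tag{4.6}$$
Call a half-open dyadic cube $Q$ *critical* if, for some $x\in F\cap Q$ and some $k$, its side is $2^{-j_k(x)}$. Since $F$ is bounded and $j_D(\cdot)$ is bounded, there are finitely many critical cubes.

Let $3Q$ be the closed cube with the same centre as $Q$ and three times its side. We claim that the cubes $3Q$, with $Q$ critical, have bounded overlap. Suppose that $y\in3Q$, where $Q$ is critical with side $2^{-j}$ and index $k$. By (4.5) and (4.6),
$$1\le w_k(y,j)\le C_0(A'+1).$$
By (4.4), for given $y$ and $k$, this leaves a bounded number of values of $j$. For each $j$, at most $4^d$ dyadic cubes of side $2^{-j}$ satisfy $y\in3Q$. This proves the claim.

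**Step 3: choice of the functions.** Let $Q$ be a dyadic cube of side $2^{-j}$, $j\ge0$, and put $\mathcal G_Q=\{g\in\mathcal G:\operatorname{supp}g\subset3Q\}$. We use the rescaling $g\mapsto2^{j\beta}g(x_Q+2^{-j}\,\cdot\,)$, where $x_Q$ is the centre of $Q$. It preserves the top-order Hölder seminorm and turns $|\cdot|_j$ into $|\cdot|_0$.

After rescaling, the elements of $\mathcal G_Q$ are supported in a fixed cube and have seminorm at most $1$. By the Arzelà–Ascoli theorem, the set of all such functions is totally bounded in $C^m$. So, for $\varepsilon\in(0,1)$, there is a subset $\mathcal N_Q\subset\mathcal G_Q$, of cardinality bounded in terms of $\varepsilon,\beta,d$ only, such that
$$\forall g\in\mathcal G_Q\quad\exists g'\in\mathcal N_Q:\qquad\sup_x|J_xg-J_xg'|_j\le\varepsilon .$$

Let $(g_i)$ list the elements of $\mathcal N_Q$ for all critical $Q$, and let $\Delta_i$ be the corresponding cube $3Q$. Then (a) holds. By Step 2, so does (b), provided that $\varepsilon$ is chosen in terms of $\beta$ and $d$ only. This is done in Step 4, and the constants $C_1,C_2,C_3$ below do not depend on $\varepsilon$.

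We also need to localize. Let $\chi_Q$ be the rescaled copy of a fixed smooth cutoff, with values in $[0,1]$, equal to $1$ near $\overline Q$ and supported in $3Q$. Let $x\in Q$ and $g\in\mathcal G$ satisfy $|J_xg|_j\le1$. By Taylor's formula, the rescaled version of $g$ has bounded $C^\beta$ norm on the rescaled cube $5Q$. Multiplying by the cutoff and scaling back gives $\|\chi_Qg\|_{C^\beta}\le C_1$, where we may take $C_1\ge1$. Since $|\chi_Qg|\le|g|$, it follows that $\chi_Qg/C_1\in\mathcal G_Q$. Also $J_x(\chi_Qg)=J_xg$. Therefore
$$S_x\cap B_j\subset C_1\big(J_x\mathcal N_Q+\varepsilon B_j\big)\qquad(x\in Q).\tag{4.7}$$

**Step 4: proof of (c).** Fix $x\in F$. Write $j_k=j_k(x)$ and $\Gamma=\{\pm J_xg_i:i\le N\}\subset S_x$. By John's theorem, there is a Euclidean norm $\|\cdot\|$ on $\mathbb R^D$ whose unit ball $E$ satisfies $E\subset S_x\subset\sqrt D\,E$.

Let $\sigma_k$ be the $k$th largest singular value of the identity map from $(\mathbb R^D,\|\cdot\|)$ to $(\mathbb R^D,|\cdot|_{j_k})$. It equals the $k$th width of $E$ for the norm $|\cdot|_{j_k}$. So (4.6) gives
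$$1\le\sigma_k\le A'.\tag{4.8}$$
Put $T_k=E\cap B_{j_k}$ for $k\le D$, $T_{D+1}=\{0\}$ and $t=\varepsilon^{\eta/\beta}\ge\varepsilon$. We claim that
$$E\cap\varepsilon B_{j_k}\subset A'\,T_{k+1}+3A't\,E\qquad(1\le k\le D).\tag{4.9}$$

Let $e\in E\cap\varepsilon B_{j_k}$. If $k=D$, then $\|e\|\le|e|_{j_D}/\sigma_D\le\varepsilon$. If $k<D$ and $\varepsilon2^{\beta(j_{k+1}-j_k)}\le1$, then $e\in T_{k+1}$ by (4.4). In both cases (4.9) holds.

In the remaining case, $k<D$ and $2^{-\eta(j_{k+1}-j_k)}<t$. By (4.8), there is a subspace $W$ of dimension $D-k$ on which $|w|_{j_{k+1}}\le A'\|w\|$. By (4.4),
$$|w|_{j_k}\le A't\,\|w\|\qquad(w\in W).$$
Write $e=e'+e''$, where $e'\in W$ and $e''$ is orthogonal to $W$ for $\|\cdot\|$. Then $e'\in A'T_{k+1}$, $\|e''\|\le1$ and $|e''|_{j_k}\le\varepsilon+A't$.

Suppose that $e''\ne0$. The space $W\oplus\mathbb Re''$ has dimension $D-k+1$. By the Courant–Fischer theorem, it contains a vector $z$ with $\|z\|=1$ and $|z|_{j_k}\ge\sigma_k\ge1$. Decomposing $z$ along $W$ and $e''$ gives
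$$1\le A't+|e''|_{j_k}/\|e''\| .$$
Hence $\|e''\|\le2A't+\varepsilon\le3A't$. This proves (4.9).

Now let $v\in T_k$. The dyadic cube of side $2^{-j_k}$ containing $x$ is critical. By (4.7), $v=C_1(v'+e)$ with $v'\in\Gamma$ and $|e|_{j_k}\le\varepsilon$. Moreover $\|e\|\le\|v\|+\|v'\|\le1+\sqrt D$. Applying (4.9) to $e/(1+\sqrt D)$, we obtain
$$\tau(T_k)\le C_2\big(\tau(\Gamma)+\tau(T_{k+1})+t\,\tau(E)\big),$$
where $\tau(U)=\sup_{v\in U}v_0$ and $v_0$ is the coordinate of index $\alpha=0$.

By (4.8), $E\subset A'T_1$. Iterating the last inequality $D$ times thus gives
$$\tau(E)\le C_3\big(\tau(\Gamma)+t\,\tau(E)\big).$$
Choose $\varepsilon$ so that $C_3t\le1/2$. Then
$$r_\beta(x;\mu)=\tau(S_x)\le\sqrt D\,\tau(E)\le2\sqrt D\,C_3\max_i|g_i(x)| ,$$
which is (c). ∎

### 4.6. Proof of Proposition 3.6

By (2.1), $f$ is the restriction of a function in $2dL\,\mathcal H_\gamma$. Apply Lemma 5.2 with $\nu=n/\ell$ and $s=p\ell$, then Minkowski's integral inequality and Markov's inequality. For every Borel set $B\subset\Omega$, this gives
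$$\mathbb P_f\big(\|(f'_\gamma-f)\mathbf 1_B\|_p>C\|\rho_{n/\ell,\gamma}\mathbf 1_B\|_p\big)\le e^{-s}=n^{-p}.$$
We use this with $B=\Omega$ and with $B=\Omega\setminus G$.

It remains to control $f''_\gamma$ on $G$. Its bias there is at most $2dL\bar\rho$, by Lemma 5.1. Let
$$Z=\|(f''_\gamma-\mathbb E_ff''_\gamma)\mathbf 1_G\|_{\bar p},\qquad a=\max_Q\|\bar\rho\mathbf 1_{G\cap Q}\|_{\bar p}.$$
Lemma 5.2 gives $\mathbb E_fZ\le C\|\bar\rho\mathbf 1_G\|_{\bar p}$. Let $q\in(1,2]$ be the exponent conjugate to $\bar p$. By duality,
$$Z=\sup_v\frac1n\sum_{i=1}^n\big(F_v(X_i)-\mathbb E_fF_v(X_i)\big),\qquad F_v(y)=\int_Gv(x)K_x(y)\,dx,$$
where $v$ runs over a countable dense subset of the unit ball of $L^q(G)$.

For $x\in G\cap Q$, the kernel $K_x$ vanishes outside $Q$. By Lemma 5.1, it satisfies $|K_x|\le n\bar\rho(x)$ and $\|K_x\|_2\le\sqrt n\,\bar\rho(x)$. The inequalities of Hölder and Minkowski give
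$$|F_v|\le na,\qquad \mathbb E_fF_v(X_1)^2\le Lna^2\sum_Q\|v\mathbf 1_Q\|_q^2\le Lna^2,$$
where the last step uses $q\le2$.

We now apply Talagrand's inequality (see [7]). If the functions of a countable class are bounded by $U$ and have variance at most $V$, then for every $s>0$,
$$\mathbb P\big(Z>2\mathbb EZ+C\sqrt{Vs/n}+CUs/n\big)\le e^{-s},$$
with $C$ universal. Taking $s=p\ell$ gives $Z\le C(\|\bar\rho\mathbf 1_G\|_{\bar p}+\ell a)$ with probability at least $1-n^{-p}$. Since $\|\cdot\|_p\le\|\cdot\|_{\bar p}$, the proposition follows. ∎

## 5. Auxiliary results

The first lemma is a form of the optimal recovery construction of [11, 12].

**Lemma 5.1.** *The maximizer $u_x$ of (3.1) exists, is unique in $L^2(\mu)$ and has a jointly measurable version. It satisfies $|u_x|\le1$, $\int u_x^2\,d\mu\le1$ and*
$$\Big|g(x)-r(x)\int u_xg\,d\mu\Big|\le r(x)\qquad\text{for all }g\in\mathcal H_\beta .$$

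*Proof.* Existence follows from the compactness of $\mathcal H_\beta$, and uniqueness from the strict convexity of the squared $L^2(\mu)$ norm. Together they imply that $x\mapsto u_x$ is continuous into $L^2(\mu)$. This provides a jointly measurable version bounded by $1$.

Put $s^2=\int u_x^2\,d\mu$. The first-order condition at the maximum reads
$$g(x)-r(x)\int u_xg\,d\mu\le u_x(x)-r(x)s^2\qquad(g\in\mathcal H_\beta).$$
Taking $g=0$ gives $r(x)s^2\le u_x(x)$. By the definition of $r$, we also have $u_x(x)\le r(x)\max(1,s)$. So $s\le1$, and the right-hand side is at most $r(x)$. Apply this to $g$ and to $-g$. ∎

**Lemma 5.2.** *Let the density $f$ be the restriction of a function in $L'\mathcal H_\beta$, with $L'\ge1$. There is a universal $C$ such that, for all $x\in\Omega$ and $s\ge1$,*
$$\big(\mathbb E_f|\tilde f_{\beta,A,\nu}(x)-f(x)|^s\big)^{1/s}\le CL'(1+s\nu/n)\,r_\beta(x;\nu\lambda_A).$$

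*Proof.* Write $r=r_\beta(x;\nu\lambda_A)$. By Lemma 5.1, the bias is at most $L'r$. Moreover $|K_x|\le\nu r$ and $\mathbb E_fK_x(X_1)^2\le L'\nu r^2$. Integrating Bernstein's inequality bounds the $L^s(\mathbb P_f)$ norm of the centred estimator by $Cr\big(\sqrt{L's\nu/n}+s\nu/n\big)$. ∎

**Lemma 5.3.** *Let $\gamma\in[\beta_0,\beta_1]$, and let $A$ be a Borel subset of a cube of side $H$. For all $t>0$,*
$$|\{x\in A:r_\gamma(x;\nu\lambda_A)>t\}|\le C\,\frac{1+H^dt^{-d/\gamma}}{\nu t^2},$$
*where $C$ depends only on $\beta_0,\beta_1,d$.*

*Proof.* Let $U$ be the set on the left, and let $Q$ be a cube of side $h$ with $v=|U\cap Q|>0$. Let $P_1,\dots,P_D$ be a basis of the polynomials of degree less than $\gamma$ which is orthonormal in $L^2(U\cap Q)$. Since $\int_{U\cap Q}\sum_iP_i^2=D$, some $x\in U\cap Q$ satisfies $\sum_iP_i(x)^2\le D/v$.

Let $g\in\mathcal H_\gamma$ with $\nu\int_Ag^2\le1$, and let $P$ be its Taylor polynomial at $x$. Then $|g-P|\le Ch^\gamma$ on $Q$, so
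$$|g(x)|=|P(x)|\le\sqrt{D/v}\;\|P\|_{L^2(U\cap Q)}\le\sqrt{D/(\nu v)}+C_4h^\gamma .$$
Since $x\in U$, the right-hand side exceeds $t$. For $h=(t/2C_4)^{1/\gamma}$, this forces $v\le4D/(\nu t^2)$. Finally, $A$ is covered by at most $(1+H/h)^d$ cubes of side $h$. ∎

**Lemma 5.4.** *Let $\beta_0\le\gamma\le\beta\le\beta_1$ with $\beta-\gamma\le(\beta_1-\beta_0)/\log n$, and let $1\le\nu\le n$. Then $\rho_{\nu,\gamma}\le C\rho_{\nu,\beta}$, where $C$ depends only on $\beta_0,\beta_1,d$.*

*Proof.* Let $g\in\mathcal H_\gamma$ with $\nu\int_\Omega g^2\le1$. Let $g_\delta$ be its convolution with a fixed smooth, compactly supported probability density, rescaled to width $\delta=n^{-1/(2\min(\beta_0,1))}$. The usual mollification bounds give
$$\sup|g-g_\delta|\le C\delta^{\min(\gamma,1)}\le Cn^{-1/2},\qquad\|g_\delta\|_{C^\beta}\le C\delta^{\gamma-\beta}\le C .$$
In particular $\nu\int_\Omega g_\delta^2\le C$. Hence $g(x)\le C\rho_{\nu,\beta}(x)+Cn^{-1/2}$, and (2.2) absorbs the last term. ∎
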